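# FedPair: Distribution-Free Soft Clustered Federated Learning from Two Samples per Client

Claude

*Autonomous unpublished manuscript*

## Abstract

In soft clustered federated learning, each client draws data from its own mixture of $S$ hidden sources. We show that differences between these mixtures make the problem solvable in polynomial time, with two samples per client, no warm start, and no assumption on the shape of the sources. The result holds for every nonnegative loss that is a linear combination of known features, provided the cluster models have small risk. Without any separation, our algorithm **FedPair** learns the region where some cluster model fits. In particular, DNF formulas become learnable in polynomial time under arbitrary distributions. If each source has some points that no other model fits, **FedPair** also recovers cluster and personalized models. With one sample per client, or with identical clients, both tasks are hard under standard assumptions.

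## 1 Introduction

Federated learning (FL) trains models on data held by many clients, whose distributions usually differ. Clustered FL explains the differences by a few source distributions and seeks one model for each source. Ruan and Joe-Wong (2022) argued that a client rarely belongs to a single source. In their *soft clustered* setting, it holds a mixture of the sources with unknown importance weights. Their algorithm **FedSoft** assigns each data point to the model with the smallest loss, and then performs a proximal update.

The analysis of **FedSoft** starts from models that are already close to the optimal ones. Reaching such a state raises two difficulties. First, *pooling the data creates an intractable problem*. Even if each source alone is easy to learn and is fitted perfectly, learning the pooled mixture includes learning DNF formulas. Second, *clients cannot be grouped*. Their datasets are small, and there may be no client that is close to a pure source.

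We show that unequal importance weights overcome both difficulties. Suppose that we approximate the densities of all the sources by one linear fitting procedure. Pooled data reveals only the sum of the $S$ errors, in which they may cancel. Two samples from one client reveal a positive definite quadratic form in the errors. The server can therefore certify all $S$ fits against a family of tests, although it cannot compute any one of them. When the tests include products of the fits with the features of the loss, each fit must nearly vanish wherever its source's model has large loss. The densities themselves are never learned, which is why they can be arbitrary.

Our *contributions* are as follows.

- **Learning without separation.** In polynomial time, we find a set that covers the data and is essentially no larger than the union of the regions fitted by the true models (Theorem 1). This learns DNF formulas and unions of subspaces under arbitrary distributions.
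- **Partial heterogeneity.** In the zero-risk case, if the weights fail to vary in $m$ directions, the exponent of the running time is $O(m+1)$ (Theorem 2).
- **Cluster and personalized models.** If each source has an inverse-polynomial mass of points that no other model fits, we separate the sources in polynomial time (Theorem 3). No pure clients or source labels are needed.
- **Limits.** The second sample and the heterogeneity are both necessary under standard assumptions (Theorem 4).

The polynomials are large, and the results concern what is tractable rather than what is practical.

## 2 Related Works

Earlier work on recovering hidden sources falls into four types.

The first type uses EM-like updates. The recovery analyses of **IFCA** (Ghosh et al. 2020) and **FedSoft** require a warm start. **FedEM** (Marfoq et al. 2021) is guaranteed to reach a stationary point. Salehi et al. (2026) avoid such iterations by using source-labelled public data and near-pure clients.

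The second type treats linear regression with hard clusters and some larger clients. Su, Xu, and Yang (2022) use anchor clients with $\Omega(S)$ points. For balanced clusters, Kong et al. (2020) and Jain et al. (2023) use batches of size $\tilde\Omega(\sqrt S)$. Diakonikolas et al. (2025) reduce the size to a small power of $S$ under certifiable moment bounds. These works tolerate more noise than we do. The first three also use pairs of samples to estimate a positive semidefinite matrix, an idea that we adopt.

The third type uses pooled data. Liu and Li (2022), Diakonikolas and Kane (2025), and Cao, Qi, and Wang (2027) obtain polynomial-time algorithms by repeatedly multiplying and compressing a family of tests. Our iteration resembles theirs, but their guarantees rely on Gaussian or similar structure. Without such structure, generalized PCA uses polynomials of degree $S$ (Vidal, Ma, and Sastry 2005). For polynomial-size DNF on $d$ variables, the best distribution-free bound we know is $2^{\tilde O(d^{1/3})}$ (Klivans and Servedio 2004).

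The fourth type uses several mixtures or several views. Lee, Gilad-Bachrach, and Caruana (2013) separate sources with disjoint supports using a classification oracle. Katz-Samuels, Blanchard, and Scott (2019) give consistent demixing under an anchor-type condition, by optimizing over classes of sets. Tosh, Krishnamurthy, and Hsu (2021) show that a good contrastive predictor reveals topic posteriors. These works leave the high-dimensional search to an optimizer, and that search is what we solve. Blum and Haghtalab (2018) give efficient two-view algorithms when the topic weights are linear functions of each view.

Our potential argument comes from regularity lemmas and multicalibration (Trevisan, Tulsiani, and Vadhan 2009; Hébert-Johnson et al. 2018). Tests that multiply the predictor by a feature appear in Gopalan et al. (2022). The vertex selection in Theorem 3 follows Arora et al. (2012), and its final reweighting is a form of loss correction (Patrini et al. 2017). To our knowledge, the new steps are calibrating against unobserved sources and deducing from this where the fits are supported.

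## 3 Formulation and Algorithm

**Mixture of distributions.** Let $\mathcal P_1,\dots,\mathcal P_S$ be unknown distributions on a space $\mathcal Z$. Each client independently draws importance weights $u$ from an unknown distribution on the probability simplex. Given $u$, it holds two independent samples $z,z'$ from $\mathcal P^u=\sum_su_s\mathcal P_s$. Write

$$\pi_s=\mathbb E u_s>0,\qquad \bar{\mathcal P}=\sum_s\pi_s\mathcal P_s,\qquad \Lambda_{st}=\frac{\mathbb E[u_su_t]}{\pi_s\pi_t}.$$

For a loss $l(w;z)\ge0$, the cluster risks are $F_s(w)=\mathbb E_{\mathcal P_s}l(w;z)$. Let $c_s^*$ be the cluster models, and put

$$\ell_s(z)=l(c_s^*;z),\qquad \rho=\sum_s\pi_sF_s(c_s^*),\qquad U=\{z:\min_s\ell_s(z)<1\}.$$

Model $s$ *fits* $z$ if $\ell_s(z)<1$. Any other threshold is obtained by rescaling the loss.

We are given features $\phi_1,\dots,\phi_p:\mathcal Z\to[-1,1]$ with $\phi_1\equiv1$. Running time counts real arithmetic operations, feature evaluations and samples. We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms of vectors.

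**Calibration from pairs.** Fix a reference distribution $\nu$ from which samples are available, and let

$$\mu=\tfrac12(\bar{\mathcal P}+\nu),\qquad g_s=\pi_s\frac{d\mathcal P_s}{d\mu},\qquad g^u=\frac{d\mathcal P^u}{d\mu}=\sum_s\frac{u_s}{\pi_s}g_s.$$

Then $g_s\ge0$ and $\sum_sg_s\le2$.

The server maintains a set $X\subseteq\mathcal Z$ and a dictionary of functions $b=(b_1,\dots,b_D)^\top$. Let $\langle f,h\rangle=\int_Xfh\,d\mu$, with norm $\|\cdot\|$. Let $G$ be the Gram matrix of $b$, and define

$$\tilde b=(G+I)^{-1/2}b,\qquad Ah=\tilde b^\top\langle\tilde b,h\rangle .$$

Thus $Ah$ is the ridge regression of $h$ on the dictionary. The operator $A$ is self-adjoint. Since the Gram matrix of $\tilde b$ is at most $I$,

$$\|v^\top\tilde b\|\le|v|,\qquad|\langle\tilde b,h\rangle|\le\|h\|.\tag{1}$$

The *fit* of source $s$ is $f_s=Ag_s$, and its *residual* is $r_s=g_s-f_s$. The server knows neither. For any function $h$, however, it can estimate the *score*

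$$V(h)=\mathbb E[\bar h(z)\bar h(z')],\qquad\bar h=\mathbf 1_X\,(h-Ah).$$

Conditioning on $u$ and using self-adjointness gives

$$V(h)=\mathbb E_u\langle g^u-Ag^u,h\rangle^2=\sum_{s,t}\Lambda_{st}\langle r_s,h\rangle\langle r_t,h\rangle.\tag{2}$$

A *test* is either a function $\phi_i\,v^\top\tilde b$ with $|v|\le1$, or the indicator of a set proposed by the server. Every test has norm at most $1$.

> **Algorithm 1: FedPair**
>
> **Input:** features, reference $\nu$, tolerance $\theta$, trimming level $K$.
>
> Start with $X=\mathcal Z$ and an empty dictionary. Repeat:
>
> 1. The server proposes subsets of $X$, always including $X$ itself.
> 2. Fresh clients evaluate the functions $\phi_ib_j$ and the proposed indicators on both samples, and report the pairwise products of these values.
> 3. The server finds the test $h$ with the largest estimated score.
> 4. If that score is below $\theta/2$, return $X$, $b$ and the proposed sets.
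> 5. Otherwise, append $h$ to $b$ and replace $X$ by $X\cap\{|h|\le K\}$.

**Algorithm design.** For each feature $\phi_i$, the score is a quadratic form in $v$, so line 3 reduces to eigenvector computations. Each new function is computed from the values of earlier functions at the same point. The dictionary is therefore cheap to evaluate, although its degree in the features can grow in every round. Trimming keeps all reported values bounded.

Only the proposed sets depend on the goal. To learn $U$, the server proposes a sublevel set of the pooled fit $\bar f=\sum_sf_s$, which it can estimate. To separate the sources, it proposes cells on which $(f_1,\dots,f_S)$ is nearly constant. Appendices A.3 and A.5 specify these choices.

## 4 Convergence Analysis

We use the following assumptions. Their parameters are given to the algorithm, and $\varepsilon\in(0,1)$ denotes the target accuracy.

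**Assumption 1** (Heterogeneous weights). $\Lambda\succeq\lambda I$ for some $\lambda\in(0,1]$.

**Assumption 2** (Low-rank loss). For every $s$, $\ell_s=\sum_ia_{si}\phi_i$ with unknown coefficients satisfying $\sum_i|a_{si}|\le B$, where $B\ge1$.

**Assumption 3** (Isolated points). For every $s$, the set $I_s=\{z:\ell_t(z)\ge1\text{ for all }t\ne s\}$ satisfies $\pi_s\mathcal P_s(I_s)\ge\alpha$.

Hard clustering satisfies Assumption 1 with $\lambda=1$, whatever the cluster sizes. Uniformly random weights give $\lambda=S/(S+1)$. All four weight patterns in the experiments of Ruan and Joe-Wong allow $\lambda=0.3$.

Assumption 2 holds, on bounded data, for least squares on fixed features with scalar, vector or one-hot labels. It also holds for the squared distance to a point or subspace, and for the number of violated rules from a known list. The algorithm uses only the features and never evaluates the loss.

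Assumption 3 is needed only to recover the individual sources. It allows most points to be ambiguous.

The analysis rests on two lemmas. All proofs are in Appendix A.

**Lemma 1** (Termination). *Let $\theta,\eta\in(0,1)$ and $K^2=160S/(\theta\eta)$. Suppose each round proposes at most $J$ sets, whose membership is decided from $b(z)$ in polynomial time. With probability at least $0.999$, Algorithm 1 stops within $40S/\theta+1$ rounds and $\mathrm{poly}(p,S,J,1/\theta,1/\eta)$ time. At that point $\mu(\mathcal Z\setminus X)\le\eta$, and $V(h)\le\theta$ for every test $h$.*

**Lemma 2** (Confinement of the fits). *Suppose Assumptions 1 and 2 hold, and the conclusion of Lemma 1 holds with $\theta=\lambda\eta^2$. Then $|\langle r_s,h\rangle|\le\eta$ for every source $s$ and test $h$, and*

$$\sum_s\int_Xf_s^2\,\ell_s\,d\mu\le2\rho+3BS\eta.\tag{3}$$

Thus $f_s$ nearly vanishes where model $s$ does not fit, even if it is a poor approximation to $g_s$ elsewhere.

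**Theorem 1** (Learning without separation). *Suppose Assumptions 1 and 2 hold and $\rho\le\varepsilon^3/(128S)$. For any reference $\nu$, in time $\mathrm{poly}(p,B,S,1/\lambda,1/\varepsilon)$, **FedPair** outputs a set $\widehat U$ with polynomial-time membership such that, with probability at least $0.99$,*

$$\bar{\mathcal P}(\widehat U)\ge1-\varepsilon,\qquad\nu(\widehat U\setminus U)\le\varepsilon.$$

For labelled data $z=(x,y)$ with a finite label set $\mathcal Y$, let $\nu$ pair a pooled input with a uniform label. The list $\{y:(x,y)\in\widehat U\}$ then contains the true label with probability $1-\varepsilon$. Its expected size exceeds that of the list fitted by the true cluster models by at most $\varepsilon|\mathcal Y|$.

Taking $\nu$ to be a distribution of negative examples gives a different consequence.

**Corollary 1** (DNF formulas). *Let $T_1\vee\dots\vee T_S$ be a DNF formula on $\{0,1\}^d$. Let $\mathcal P_s$ be any distribution on the assignments satisfying $T_s$, and let $\nu$ be any distribution on those falsifying the formula. Under Assumption 1, a classifier with error at most $\varepsilon$ on both $\bar{\mathcal P}$ and $\nu$ can be learned in time $\mathrm{poly}(d,S,1/\lambda,1/\varepsilon)$.*

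Here $\ell_s$ counts the violated literals of $T_s$, so $\rho=0$ and $U$ is the set of satisfying assignments. Counting violated clauses gives the same result for disjunctions of CNF formulas of constant width. Squared distances give it for unions of subspaces, with polynomial dependence on the inverse distance of the negatives from them.

The condition on $\rho$ becomes milder when the loss has light tails. Suppose $\mathbb E_{\mathcal P_s}\ell_s^k\le\sigma^k$ for all $s$. We apply the theorem to $\ell_s^k$, using products of $k$ features. This leaves $U$ unchanged and replaces $(p,B,\rho)$ by $(p^k,B^k,\sigma^k)$. Hence $\sigma\le(\varepsilon^3/128S)^{1/k}$ suffices, and the time is polynomial for each fixed $k$. The same substitution applies to Theorem 3.

Next, we allow the weights to be degenerate in some directions.

**Theorem 2** (Partial heterogeneity). *Suppose Assumption 2 holds, $\rho=0$, and all but $m<S$ eigenvalues of $\Lambda$ are at least $\lambda\in(0,1]$. Then the conclusion of Theorem 1 holds in time $\mathrm{poly}((pB)^{m+1},S,1/\lambda,1/\varepsilon)$.*

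Identical clients have $m=S-1$, which gives the degree-$S$ cost of the pooled polynomial method. Each further direction in which the weights vary lowers the degree by one.

Finally, we recover the sources themselves.

**Theorem 3** (Separation of the sources). *Suppose Assumptions 1 to 3 hold and $\rho\le10^{-9}\alpha^{11}\lambda^6\varepsilon^2$. In time $\mathrm{poly}(p,B,1/\alpha,1/\lambda,1/\varepsilon)$, with probability at least $0.99$, **FedPair** outputs polynomial-time functions $\psi,\hat u:\mathcal Z\to\mathbb R^S$, bounded by $\mathrm{poly}(1/\alpha,1/\lambda)$, with the following properties after relabelling the sources.*

1. *There is a matrix $M$, with each row within $\ell_1$ distance $\varepsilon$ of the same row of $I$, such that for a fresh client and every integrable $h$,*
$$\mathbb E[\psi_s(z')h(z)]=\sum_tM_{st}\,\mathbb E_{\mathcal P_t}h.$$
2. *For every $u$ in the simplex, $|\mathbb E_{\mathcal P^u}\hat u-u|_1\le\varepsilon$.*

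One sample thus supplies a weight under which the other behaves like a draw from a chosen source. Subsequent training can use any loss, including one that violates Assumption 2.

**Corollary 2** (Cluster and personalized models). *Suppose the conclusion of Theorem 3 holds. Let $l'$ be a convex, $1$-Lipschitz loss on a convex parameter set of diameter $1$, with cluster risks $F_s'$.*

1. *Using $\mathrm{poly}(1/\alpha,1/\lambda,1/\varepsilon)$ further clients, each computing one gradient, the server finds for every $s$ a model with expected excess risk at most $2\varepsilon$ for $F_s'$.*
2. *For a new client with any weights $u$, a local sample of size $\mathrm{poly}(1/\alpha,1/\lambda,1/\varepsilon)$ suffices for the federation to train a model with expected excess risk $O(\varepsilon)$ for $\sum_su_sF'_s$.*

The local sample size has no dependence on the dimension beyond these parameters. When $\rho=0$, every $\varepsilon>0$ is attainable, so there is no remaining error.

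## 5 Limits

The next result shows that the speedup comes from the federated structure.

**Theorem 4** (Pooled data is not enough). *Suppose either that clients are hard clustered and hold one sample each, or that all clients have the same weights and hold any number of samples.*

1. *Achieving the conclusion of Theorem 1 in time $\mathrm{poly}(p,B,S,1/\varepsilon)$ would give a polynomial-time distribution-free PAC learner for DNF.*
2. *Finding any one cluster model to distance $1/3$ in polynomial time would solve $\lfloor\log_2d\rfloor$-sparse parity with noise rate $1/4$ in polynomial time. This holds for least squares with inputs uniform on $\{\pm1\}^d$, $S\le d$, $\rho=0$ and $\alpha=1/(2S)$.*

Daniely and Vardi (2021) prove that DNF formulas with any unbounded number of terms are not learnable in polynomial time, assuming local pseudorandom generators of every polynomial stretch. Under that assumption, the exponent in Theorem 2 must also grow with $m$. The known algorithms for noisy $k$-sparse parity in this range take time $d^{\Omega(k)}$ (Valiant 2015).

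Assumption 3 cannot be replaced by strong convexity and distinct cluster models. Let $x$ be uniform on the two standard basis vectors of $\mathbb R^2$, and let $\mathcal P_c$ be the law of $(x,c^\top x)$. Then

$$\tfrac12(\mathcal P_{10}+\mathcal P_{01})=\tfrac12(\mathcal P_{00}+\mathcal P_{11}).$$

Take three equally likely client types: $\mathcal P_{00}$, $\mathcal P_{10}$ and this mixture. Both model sets $\{00,10,01\}$ and $\{00,10,11\}$ explain them with zero risk and $\Lambda\succ0$. No amount of data identifies the models, although Theorem 1 still applies.

## 6 Conclusion

Unequal importance weights make soft clustered FL computationally easier than learning the pooled mixture. For low-rank losses with small risk, two samples per client give polynomial-time learning from a cold start under arbitrary source distributions. Our results do not cover the high-risk regime, or sources that can be described only through a loss of high rank, such as that of a deep network. Reducing the polynomial costs to a practical level also remains open.

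## A Proof of Theorems

### A.1 Proof of Lemma 1

**Estimation.** Fix the state at the start of a round. Let $\beta(z)$ list the functions $\phi_ib_j$ and the proposed indicators, all multiplied by $\mathbf 1_X$. Its entries are bounded by $K$. By Hoeffding's inequality, polynomially many fresh samples estimate

$$\mathbb E_\mu[\beta\beta^\top],\qquad\mathbb E[\beta(z)\beta(z')^\top],\qquad\mathbb E_{\bar{\mathcal P}}\beta$$

to any prescribed inverse-polynomial accuracy and failure probability.

The coefficients, squared norms and scores of the tests are obtained from these arrays by a bounded number of matrix sums and products, together with $(G+I)^{-1}$ and $(G+I)^{-1/2}$. Since $G+I\succeq I$, these operations are Lipschitz near the true values, with polynomial constants. We may therefore assume that, in each of the first $40S/\theta+1$ rounds, scores are estimated uniformly to within $\theta/4$ and the following holds:

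- if the algorithm stops, every test has $V(h)\le\theta$;
- otherwise, the appended function has $\|h\|\le2$ and $V(h)\ge\theta/4$.

**Progress.** Define

$$\mathcal E(g)=\min_{c\in\mathbb R^D}\big(\|g-c^\top b\|^2+|c|^2\big),\qquad\Psi=\mathbb E_u\,\mathcal E(g^u)\ge0.$$

The minimizing $c$ satisfies $c^\top b=Ag$. We have $\|g_s\|^2\le2\int g_s\,d\mu=2\pi_s$. By convexity, the initial potential satisfies

$$\Psi=\mathbb E_u\|g^u\|^2\le\sum_s\pi_s\|g_s/\pi_s\|^2\le2S.$$

When $h$ is appended, keep the old coefficients and give $h$ the coefficient $t$. The objective becomes

$$\mathcal E(g)-2t\langle g-Ag,h\rangle+t^2(1+\|h\|^2).$$

Optimizing $t$ lowers it by $\langle g-Ag,h\rangle^2/(1+\|h\|^2)$. By (2), $\Psi$ falls by at least $V(h)/5\ge\theta/20$. Shrinking $X$ afterwards cannot increase $\mathcal E$. Hence at most $40S/\theta$ functions are appended.

**Trimming and cost.** Each trimming removes $\mu$-mass at most $\|h\|^2/K^2\le4/K^2$. The total is at most $160S/(\theta K^2)=\eta$.

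To evaluate $b$ and $\mathbf 1_X$ at $z$, compute $b_1(z),b_2(z),\dots$ in order, and stop if a value exceeds $K$ in magnitude. Each value takes polynomial time given the earlier ones. ∎

### A.2 Proof of Lemma 2

By (2) and Assumption 1, every test satisfies $\lambda\sum_s\langle r_s,h\rangle^2\le V(h)\le\lambda\eta^2$. This proves the first claim.

By (1), $f_s=v_s^\top\tilde b$ with $v_s=\langle\tilde b,g_s\rangle$ and $|v_s|\le\sqrt2$. Therefore $\ell_sf_s=\sum_ia_{si}\phi_i\,v_s^\top\tilde b$ is a combination of tests with total absolute coefficient at most $\sqrt2B$. It follows that $|\langle r_s,\ell_sf_s\rangle|\le\sqrt2B\eta$. Since $\ell_s\ge0$,

$$\begin{aligned}\langle f_s,\ell_sf_s\rangle&=\langle g_s,\ell_sf_s\rangle-\langle r_s,\ell_sf_s\rangle\\&\le\tfrac12\langle g_s,\ell_sg_s\rangle+\tfrac12\langle f_s,\ell_sf_s\rangle+\sqrt2B\eta.\end{aligned}$$

Rearranging and using $g_s\le2$ gives

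$$\langle f_s,\ell_sf_s\rangle\le2\pi_sF_s(c_s^*)+3B\eta.$$

Summing over $s$ proves (3). ∎

### A.3 Proof of Theorem 1

Take $\eta=\varepsilon^3/(192BS^2)$ and $\theta=\lambda\eta^2$. The pooled fit is

$$\bar f=\sum_sf_s=\tilde b^\top\,\mathbb E_{\bar{\mathcal P}}[\mathbf 1_X\tilde b].$$

Since $|b|\le K\sqrt D$ on $X$, estimates as in A.1 give a function $\hat f$ with $|\hat f-\bar f|\le\varepsilon/4$ throughout $X$. In each round the server proposes

$$O=\{z\in X:\hat f(z)\le\varepsilon/2\}.$$

At termination it outputs $\widehat U=X\setminus O$.

On $O$ we have $\bar f\le3\varepsilon/4$. Since $\mathbf 1_O$ is a test,

$$\bar{\mathcal P}(O)=\langle\bar f,\mathbf 1_O\rangle+\sum_s\langle r_s,\mathbf 1_O\rangle\le\tfrac34\varepsilon+S\eta.\tag{4}$$

Also $\bar{\mathcal P}(\mathcal Z\setminus X)\le2\eta$. Hence $\bar{\mathcal P}(\widehat U)\ge1-\varepsilon$.

On $\widehat U$ we have $\bar f>\varepsilon/4$. Since $\nu\le2\mu$,

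$$\nu(\widehat U\setminus U)\le\frac{32}{\varepsilon^2}\int_{X\setminus U}\bar f^2\,d\mu.\tag{5}$$

Outside $U$, every $\ell_s$ is at least $1$, so $\bar f^2\le S\sum_sf_s^2\ell_s$. By (3), the right side of (5) is at most $32S(2\rho+3BS\eta)/\varepsilon^2\le\varepsilon$. ∎

### A.4 Proof of Theorem 2

The case $m=0$ follows from Theorem 1, so let $m\ge1$. Run the procedure of A.3 with all products of $m+1$ features, with $\theta=\lambda\eta^2$, and with

$$\eta=\frac{\varepsilon^3}{64S^5B^{m+1}}.$$

We first split the all-ones vector into sparse vectors. Let $E$ be the span of the top $S-m$ eigenvectors of $\Lambda$. In a basis matrix of $E$, choose the $S-m$ rows with the largest absolute determinant. By Cramer's rule, $E$ has a basis $y^1,\dots,y^{S-m}$ that is the identity on those rows and has all entries in $[-1,1]$. Put $y^0=\mathbf 1-\sum_{j\ge1}y^j$, which vanishes on those rows. These are at most $S$ vectors. They sum to $\mathbf 1$, and each has at most $m+1$ nonzero entries, of magnitude at most $S$.

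For a test $h$, let $x_s=\langle r_s,h\rangle$. By (2), $x^\top\Lambda x\le\lambda\eta^2$. The projection of $x$ on $E$ thus has norm at most $\eta$, so $|x^\top y^j|\le\sqrt S\eta$ for $j\ge1$. Jensen's inequality gives

$$(x^\top\mathbf 1)^2=\Big(\mathbb E_u\sum_s\frac{u_sx_s}{\pi_s}\Big)^2\le x^\top\Lambda x\le\eta^2.$$

This proves (4), and hence the coverage bound. It also shows that $|x^\top y^j|\le S^2\eta$ for all $j\ge0$.

Now define

$$g^{(j)}=\sum_sy^j_sg_s,\qquad f^{(j)}=Ag^{(j)},\qquad L_j=\prod_{s:\,y^j_s\ne0}\ell_s.$$

Since $\rho=0$, we have $g_s\ell_s=0$ almost everywhere, and so $g^{(j)}L_j=0$. Also $\|g^{(j)}\|\le2S$. By (1), $L_jf^{(j)}$ is a combination of tests with total absolute coefficient at most $2SB^{m+1}$. Therefore

$$\langle f^{(j)},L_jf^{(j)}\rangle=-\Big\langle\sum_sy^j_sr_s,\;L_jf^{(j)}\Big\rangle\le2S^3B^{m+1}\eta.$$

Finally, $\bar f=\sum_jf^{(j)}$, and $L_j\ge1$ outside $U$. Hence $\int_{X\setminus U}\bar f^2d\mu\le2S^5B^{m+1}\eta$, and (5) completes the proof. ∎

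### A.5 Proof of Theorem 3

Take $\nu=\bar{\mathcal P}$, so that $\mu=\bar{\mathcal P}$ and $\sum_sg_s=1$. Assumption 3 gives $\pi_s\ge\alpha$ and $S\le1/\alpha$. Set

$$\kappa=\sqrt{\alpha\lambda},\quad\varepsilon_1=\frac{\alpha\varepsilon}{16},\quad\tau=\frac{\kappa^6\varepsilon_1}{60},\quad\rho_0=\frac{\alpha^3\tau^2}{1000},\quad\eta=\frac{\rho_0}{3BS},\quad\theta=\lambda\eta^2.$$

The hypothesis implies $\rho\le\rho_0$.

Let $f=(f_1,\dots,f_S)$, let $e_s$ be the standard basis vectors, and let $|x|_\Lambda=(x^\top\Lambda x)^{1/2}$. By convexity, $x^\top\Lambda x\le\sum_sx_s^2/\pi_s$. Together with Assumption 1, this gives

$$\kappa|x|_1\le|x|_\Lambda\le|x|_1/\kappa.\tag{6}$$

**Step 1: isolated points map near vertices.** On $X$ we have $1-\bar f=\sum_sr_s$. Both $\mathbf 1_X$ and $\bar f=A1$ are tests, the latter by (1). Hence $\|1-\bar f\|^2\le2S\eta$. Pointwise,

$$|f-e_s|_1\le|1-\bar f|+2\sum_{t\ne s}|f_t|.$$

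On $I_s$ we have $\ell_t\ge1$ for $t\ne s$. By Cauchy–Schwarz and (3),

$$\int_{I_s\cap X}|f-e_s|_1\,d\mu\le\sqrt{2S\eta}+2\sqrt{3S\rho_0}\le5\sqrt{\rho_0/\alpha}\le\alpha\tau/4.$$

Let $Y_s=\{z\in X:|f(z)-e_s|_1\le\tau\}$. At termination, Markov's inequality gives

$$\mu(Y_s)\ge\alpha-\eta-\alpha/4\ge\alpha/2.$$

**Step 2: the proposed cells.** Let

$$\Gamma=\mathbb E\big[(\mathbf 1_X\tilde b)(z)\,(\mathbf 1_X\tilde b)(z')^\top\big]=\sum_{s,t}\Lambda_{st}v_sv_t^\top.$$

For $z_1,z_2\in X$,

$$|f(z_1)-f(z_2)|_\Lambda^2=(\tilde b(z_1)-\tilde b(z_2))^\top\Gamma\,(\tilde b(z_1)-\tilde b(z_2)).$$

The server can thus compute a function $\hat d(z_1,z_2)$ within $\tau/\kappa$ of $|f(z_1)-f(z_2)|_\Lambda$, uniformly on $X\times X$. In each round it draws $O(\alpha^{-1}\log(S/\theta))$ fresh points $z_j$ from $\bar{\mathcal P}$. For those in $X$, it proposes

$$R_j=\{z\in X:\hat d(z,z_j)\le3\tau/\kappa\}.$$

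The sets $Y_s$ are determined before these draws. By a union bound, with probability $0.999$, in every round each $Y_s$ of mass at least $\alpha/2$ contains some $z_j$.

Consider the last round. The *composition* of a cell of positive mass is the probability vector

$$q_j=\Big(\frac{\pi_t\mathcal P_t(R_j)}{\mu(R_j)}\Big)_t=\Big(\frac{\langle g_t,\mathbf 1_{R_j}\rangle}{\mu(R_j)}\Big)_t.$$

Suppose $z_j\in Y_s$. By (6), $Y_s\subseteq R_j$, so $\mu(R_j)\ge\alpha/2$. Also by (6), $|f-e_s|_1\le4\tau/\kappa^2+\tau$ throughout $R_j$. Since $\mathbf 1_{R_j}$ is a test,

$$|q_j-e_s|_1\le5\tau/\kappa^2+2S\eta/\alpha\le6\tau/\kappa^2.$$

Put $\xi=6\tau/\kappa^3$. Every vertex $e_s$ therefore has a cell of mass at least $\alpha/2$ with $|q_j-e_s|_\Lambda\le\xi$. We call these cells *good*.

**Step 3: one cell for each source.** Estimate the cell masses to within $\alpha/12$ and discard cells whose estimate is below $\alpha/3$. The good cells remain, and all remaining cells have mass at least $\alpha/4$. Their Gram matrix is observable:

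$$q_i^\top\Lambda q_j=\frac{\Pr[z\in R_i,\ z'\in R_j]}{\mu(R_i)\mu(R_j)}.$$

All distances in this step are in $|\cdot|_\Lambda$. The squared distance from a composition to a convex combination of others is a quadratic form in this Gram matrix, at a vector of $\ell_1$ norm at most $2$. We estimate the matrix and project it onto the positive semidefinite cone. Convex programming then gives distances to points and to convex hulls to within $\xi$.

Let $L=8\xi/\kappa^2$. Let $C_j$ be the convex hull of the $q_i$ whose estimated distance from $q_j$ exceeds $L$. Keep $j$ if $C_j$ is empty or its estimated distance from $q_j$ exceeds $2\xi$.

- Suppose $q_j$ is farther than $L+2\xi$ from every vertex. Then $C_j$ contains all good compositions. As $q_j$ is a convex combination of the vertices, it is within $\xi$ of $C_j$. It is not kept.
- Suppose $q_j$ is within $\xi$ of $e_s$. Every generator $q$ of $C_j$ has $|q-e_s|_\Lambda\ge L-2\xi$, and so $|q-e_s|_1\ge\kappa(L-2\xi)$. On the simplex, $|q-e_s|_1$ is affine in $q$, so this bound holds on all of $C_j$. Thus $C_j$ is at distance at least $\kappa^2(L-2\xi)\ge6\xi$ from $e_s$, and at least $5\xi$ from $q_j$. It is kept.

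Hence every kept composition is within $10\xi/\kappa^2=\kappa\varepsilon_1\le\kappa/16$ of a vertex, and every vertex is represented. Distinct vertices are at least $2\kappa$ apart. A maximal family of kept cells with estimated pairwise distances above $\kappa$ therefore has exactly one cell per vertex.

Relabel these cells $R_1,\dots,R_S$, and let $Q$ have their compositions as rows. By (6), every row of $Q-I$ has $\ell_1$ norm at most $\varepsilon_1$.

**Step 4: the outputs.** Let $\Pi=\operatorname{diag}(\pi)$ and $\chi_s=\mathbf 1_{R_s}/\mu(R_s)$. Then

$$\mathbb E_{\mathcal P^u}\chi=Q\Pi^{-1}u,\qquad\Omega:=\mathbb E[\chi(z)\chi(z')^\top]=Q\Lambda Q^\top,\qquad\mathbb E[\chi(z')u^\top]=Q\Lambda\Pi.$$

Consequently $\mathbb E[\Omega^{-1}\chi(z')u^\top]=Q^{-\top}\Pi$. Summing the columns gives

$$\hat\pi:=\Omega^{-1}\mathbf 1=Q^{-\top}\pi.$$

Define

$$\psi=\operatorname{diag}(\hat\pi)^{-1}\Omega^{-1}\chi,\qquad\hat u=\operatorname{diag}(\hat\pi)\chi.$$

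By the Neumann series, every entry of $Q^{-1}-I$ has magnitude at most $2\varepsilon_1$. Row $s$ of $Q^{-\top}\Pi$ is thus within $2\varepsilon_1$ of $\pi_se_s^\top$ in $\ell_1$. In particular, $|\hat\pi_s-\pi_s|\le2\varepsilon_1$ and $\hat\pi_s\ge\alpha/2$.

Since $z$ and $z'$ are independent given $u$, the identity in part 1 holds with

$$M=\mathbb E[\psi(z')u^\top]=\operatorname{diag}(\hat\pi)^{-1}Q^{-\top}\Pi.$$

Each row of $M-I$ has $\ell_1$ norm at most $4\varepsilon_1/\hat\pi_s\le\varepsilon/2$.

For part 2, $Q\mathbf 1=\mathbf 1$ implies $\sum_s\hat\pi_s=1$. Coordinate $s$ of $Q\Pi^{-1}u$ is within $\varepsilon_1/\alpha$ of $u_s/\pi_s$. Hence

$$|\mathbb E_{\mathcal P^u}\hat u-u|_1\le\sum_s\frac{(2u_s+\hat\pi_s)\varepsilon_1}{\alpha}=\frac{3\varepsilon_1}{\alpha}\le\frac\varepsilon2.$$

Finally, $\|Q-I\|_{\mathrm{op}}\le\sqrt S\varepsilon_1\le1/2$, so $\Omega\succeq(\lambda/4)I$. Also $\mu(R_s)\ge\alpha/4$ and $\hat\pi_s\ge\alpha/2$. Both outputs are therefore bounded by $\mathrm{poly}(1/\alpha,1/\lambda)$, and are locally Lipschitz in $\Omega$ and the cell masses with constants of the same form. Estimating these quantities changes each output coordinate by at most $\varepsilon/(2S)$ uniformly, at polynomial cost. This adds at most $\varepsilon/2$ to each error. ∎

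### A.6 Proof of Corollary 2

Consider projected stochastic gradient descent on a convex set of diameter $1$. If the gradient estimates have norm at most $H$ and bias at most $\delta$, the usual regret bound gives expected excess risk at most $H/\sqrt T+\delta$ for the average of $T$ iterates.

For source $s$, a fresh client returns $\psi_s(z')\nabla l'(w;z)$. By Theorem 3, its norm is at most $\mathrm{poly}(1/\alpha,1/\lambda)$ and its bias for $\nabla F'_s(w)$ is at most $\varepsilon$. This proves part 1.

For part 2, the new client averages $\hat u$ over its samples and takes an $\ell_1$-nearest point $\tilde u$ of the simplex. Since $\hat u$ is bounded, the stated sample size gives $\mathbb E|\tilde u-u|_1=O(\varepsilon)$. Training with the weight $\sum_s\tilde u_s\psi_s(z')$ has bias at most $\varepsilon+|\tilde u-u|_1$. ∎

### A.7 Proof of Theorem 4

In both settings, the learner's data can be simulated from independent samples of $\bar{\mathcal P}$.

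For part 1, take any DNF formula and input distribution. If either label has probability below $\varepsilon$, a constant classifier suffices. Otherwise, let $\nu$ be the law of the negative examples. Let $\mathcal P_s$ be the law of a positive example whose first satisfied term is $T_s$, and let $\pi_s$ be the probability of that event among positives. Omit terms with $\pi_s=0$. Then $\bar{\mathcal P}$ is the law of the positive examples. With the loss of Corollary 1, $\widehat U$ is a classifier of error at most $\varepsilon$.

For part 2, let $k=\lfloor\log_2d\rfloor$. A parity sample is $(x,\ \zeta\prod_{j\le k}x_{i_j})$, where $x$ is uniform on $\{\pm1\}^d$ and the independent sign $\zeta$ equals $-1$ with probability $1/4$. From it, draw $y\in\{\pm1\}^k$ uniformly among the vectors whose product equals the observed label, and output $(x,y)$.

Put $s_j=y_jx_{i_j}$. Given $x$ and $\zeta$, the vector $s$ is uniform among sign vectors with product $\zeta$. Thus $s$ is independent of $x$, and each of its $S=2^k$ values has probability at least $1/(2S)$. Given $s$, we have $y=C_sx$, where the matrix $C_s$ has the entry $s_j$ at position $(j,i_j)$ and zeros elsewhere.

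The loss $|y-C_sx|^2$ is zero on source $s$ and at least $4$ on every other source. Assumption 2 holds with quadratic monomials and $B=4k$, and Assumption 3 holds with $\alpha=1/(2S)$. Rounding any matrix within Frobenius distance $1/3$ of some $C_s$ reveals $i_1,\dots,i_k$. ∎
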